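\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{A short proof of simultaneous decoding for position-based codes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qi, Wang, and Wilde used position-based coding to show that two rate regions, defined by R\'enyi-2 entropies, are achievable with a simultaneous decoder on a quantum multiple-access channel. We give a short proof of this theorem for finite-dimensional channels with any fixed number of senders, either with entanglement assistance or with classical inputs and no assistance. The proof gives the larger von Neumann region, for which earlier simultaneous decoders with arbitrarily many senders relied on Sen's tilting construction. We decode with the square-root measurement of the received states and apply the triangle inequality to their Gram matrix, with one term for each set of wrongly decoded senders. Only elementary matrix analysis is needed. Two supplements recover the point-to-point achievability bounds of Qi, Wang, and Wilde and prove the multiple-access error exponent that they derived from a conjecture.
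\end{abstract}

\section{Introduction}

The receiver of a multiple-access channel must recover several independent messages from one output. For channels with quantum outputs, achievable rates were found by Winter \cite{Win01} and, with entanglement assistance, by Hsieh, Devetak, and Winter \cite{HDW08}. Their proofs decode the messages in succession and then use time sharing. Larger networks call for a \textit{simultaneous decoder}: one measurement that returns all the messages and reaches every point of the region without time sharing or rate splitting. Such decoders were constructed for two senders in \cite{FHSSW12,XW13}, and their existence for three senders was conjectured in \cite{FHSSW12}. The difficulty is that each set of wrongly decoded senders requires its own test, and these tests need not commute.

Qi, Wang, and Wilde \cite{QWW18} approached the problem through the position-based codes of Anshu, Jain, and Warsi \cite{AJW19}. They obtained a simultaneous decoder for any number of senders, with R\'enyi-2 entropies replacing some of the von Neumann entropies in the rate constraints \cite[Theorems~12--16]{QWW18}. We regard this as their main theorem. Its proof combines the Hayashi--Nagaoka inequality \cite{HN03}, a product of typical projectors, and the gentle operator lemma. Cheng \cite{Che23} later removed the need for the Hayashi--Nagaoka inequality, but his bound still requires a single test that handles all errors at once. Sen \cite{Sen21} settled the conjecture by tilting subspaces in an enlarged Hilbert space. The simplest proof of the von Neumann region known to us is Wilde's recent version of Sen's argument \cite{Wil26}. It attaches auxiliary labels to the states, merges tests from the quantum Stein lemma by a geometric estimate, applies Cheng's inequality, and removes the labels.

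Here we show that the tests never have to be merged. The error of the square-root measurement is controlled by the trace norm of the off-diagonal part of the Gram matrix of the received states. That part is a sum of pieces, one for each error pattern, and we estimate each piece separately. This works because restricting a matrix to one error pattern increases its trace norm by at most a factor $2^K$ for $K$ senders, however many messages there are. The resulting proof rests on three lemmas of a few lines each. It uses no typical projectors, gentle measurement, Hayashi--Nagaoka inequality, Stein lemma, or auxiliary systems.

Several ingredients come from earlier work. Gram-matrix analysis of the square-root measurement was already used for channel coding in \cite{HJSWW96}. The work closest to our method is that of Lee and Lami \cite{LL26} on pairwise bounds for state discrimination. It contains the first inequality in \eqref{eq:gram} below, as well as the splitting of one Gram block by a binary test. Lemma~\ref{lem:split} compares eigenvalues in the manner of \cite{NS09,Li14}, and it also follows from the estimates in \cite{CL26,LL26}. Decomposing over subsets of parties and treating each term separately is familiar from multipartite convex splitting and decoupling \cite{CGB23,CW23}. Our contribution is to apply such a decomposition to the Gram matrix of a code. It was suggested by Sen's labels, which can be viewed as rescaling the pieces of that matrix.

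Section~\ref{sec:prelim} proves the three lemmas, and Section~\ref{sec:mac} proves the main theorem. Section~\ref{sec:further}, which the main proof does not need, treats the remaining achievability theorems of \cite{QWW18} and the multiple-access error exponent. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\textbf{Norms and entropies.} All Hilbert spaces are finite dimensional, all alphabets are finite, and logarithms are binary. Powers of a positive semi-definite operator are taken on its support. The trace, Hilbert--Schmidt, and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$. We use the Cauchy--Schwarz inequality in the form $|\Tr\{UV\}|\le\|UV\|_1\le\|U\|_2\|V\|_2$. We write $H$ for von Neumann entropy and $I$ for mutual information. For a state $\rho_{AB}$ and $s\in[0,1)$, set
\begin{align}
I_s(A;B)_\rho&\equiv\frac1{s-1}\log\Tr\{\rho_{AB}^s(\rho_A\otimes\rho_B)^{1-s}\},\\
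H_2(A|B)_\rho&\equiv-\log\Tr\{\rho_{AB}\rho_B^{-1/2}\rho_{AB}\rho_B^{-1/2}\}.
\end{align}
Differentiating the first trace at $s=1$ shows that $I_s\to I$ as $s\uparrow1$, and we put $I_1\equiv I$. When $B$ is trivial, the second quantity is $H_2(A)_\rho=-\log\Tr\{\rho_A^2\}$.

\bigskip\noindent\textbf{Two matrix inequalities.} For positive semi-definite $A$ and $B$, define
\begin{equation}\label{eq:e}
e(A,B)\equiv\min_X\left\{\|\sqrt A\,(I-X)\|_2^2+\|X\sqrt B\|_2^2\right\}.
\end{equation}
This least-squares problem ranges over all operators $X$. Although $X$ will play the role of a test, it need not be Hermitian or a contraction.

\begin{lemma}\label{lem:split}
For $A,B\ge0$ and $s\in[0,1]$, we have $e(A,B)\le\Tr\{A^sB^{1-s}\}$.
\end{lemma}

\begin{proof}
Let $A=\sum_aaP_a$ and $B=\sum_bbQ_b$ be spectral decompositions, kernels included. Take $X=\sum_{a>b}P_aQ_b$, so that $I-X=\sum_{a\le b}P_aQ_b$. The operators $P_aQ_b$ are orthogonal in the Hilbert--Schmidt inner product. Hence the expression in \eqref{eq:e} equals $\sum_{a,b}\min\{a,b\}\Tr\{P_aQ_b\}$. Now use $\min\{a,b\}\le a^sb^{1-s}$.
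\end{proof}

\begin{lemma}[Powers--St\o rmer \cite{PS70}]\label{lem:ps}
For $A,B\ge0$, we have $\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1$.
\end{lemma}

\begin{proof}
The operators $\Delta=\sqrt A-\sqrt B$ and $\Gamma=\sqrt A+\sqrt B$ satisfy
\begin{equation}\label{eq:ps}
A-B=\tfrac12(\Delta\Gamma+\Gamma\Delta),\qquad-\Gamma\le\Delta\le\Gamma.
\end{equation}
If $v$ is a unit eigenvector of $\Delta$ with eigenvalue $\lambda$, then $|\langle v|(A-B)|v\rangle|=|\lambda|\langle v|\Gamma|v\rangle\ge\lambda^2$. Sum over an orthonormal eigenbasis.
\end{proof}

\noindent\textbf{Error patterns.} Write $[M]\equiv\{1,\ldots,M\}$. For tuples $m,m'\in[M_1]\times\cdots\times[M_K]$, let $d(m,m')\equiv\{k:m_k\ne m'_k\}$. Given a block matrix $F=(F_{mm'})$ and a set $J\subseteq[K]$, let $F_J$ be the matrix that keeps the blocks with $d(m,m')=J$ and is zero elsewhere. Thus $F=\sum_JF_J$, and $F_\emptyset$ is the block diagonal of $F$.

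\begin{lemma}\label{lem:pattern}
In both the trace norm and the operator norm, $\|F_J\|\le2^{|J|}\|F\|$.
\end{lemma}

\begin{proof}
Let $\mathcal P_k$ erase the blocks with $m_k\ne m_k'$. This map is the average, over $z\in\{\pm1\}^{M_k}$, of conjugation by the block-diagonal unitary with blocks $z_{m_k}I$. It is therefore a contraction in both norms. The claim follows from
\[
F_J=\prod_{k\in J}(\operatorname{id}-\mathcal P_k)\prod_{k\notin J}\mathcal P_k\,(F).\qedhere
\]
\end{proof}

\section{Simultaneous decoding for quantum multiple-access channels}\label{sec:mac}

Let $\mathcal N_{A_1\cdots A_K\to C}$ be a quantum channel. Sender $k$ controls $A_k$, holds a uniformly distributed message $m_k\in[M_k]$, and may share entanglement with the receiver. The messages are independent, and $p_e$ denotes the probability that the receiver fails to output the tuple $m=(m_1,\ldots,m_K)$. Nonnegative rates $R_1,\ldots,R_K$ are \textit{achievable} if, for every $\delta>0$, there are codes for $\mathcal N^{\otimes n}$ with $M_k\ge2^{n(R_k-\delta)}$ and $p_e\to0$ as $n\to\infty$.

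Fix states $\theta_{S_kA_k}$ for $k\in[K]$. Write $S(J)$ for the systems $S_k$ with $k\in J$, and set
\begin{equation}
\omega_{S_1\cdots S_KC}\equiv\mathcal N(\theta_{S_1A_1}\otimes\cdots\otimes\theta_{S_KA_K}),\qquad
\sigma^J\equiv\omega_{S(J)}\otimes\omega_{S(J^c)C}.
\end{equation}
There are $N\equiv\prod_kM_k$ message tuples. For each $m$, exactly $N_J\equiv\prod_{k\in J}(M_k-1)$ tuples $m'$ have $d(m,m')=J$. For nonempty $J$, we abbreviate
\begin{equation}
e_J\equiv e(\omega,N_J\sigma^J).
\end{equation}

\subsection{One-shot coding scheme}\label{sec:oneshot}

\textbf{Encoding:} We use the position-based code of \cite{AJW19,QWW18}. Sender $k$ shares $M_k$ copies of $\theta_{S_kA_k}$ with the receiver and feeds her half of copy $m_k$ into the channel. Let $\rho_m$ be the resulting state of all the receiver's systems. We say that $m$ \textit{selects} the output $C$ and copy $m_k$ of each $S_k$. Unused copies are independent of everything else, and so
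\begin{equation}\label{eq:marginal}
\text{the marginal of $\rho_{m'}$ on the systems selected by $m$ is $\sigma^{d(m,m')}$,}
\end{equation}
where $\sigma^\emptyset=\omega$. For an operator $X$ on $S_1\cdots S_KC$, let $X_m$ denote $X$ acting on the systems selected by $m$.

\textbf{Decoding:} The receiver performs the square-root measurement of the states themselves:
\begin{equation}\label{eq:decoder}
\Lambda_m\equiv\Omega^{-1/2}\rho_m\Omega^{-1/2},\qquad\Omega\equiv\sum_m\rho_m.
\end{equation}
The remaining outcome, the projection onto $\ker\Omega$, never occurs. Permuting the copies permutes the states $\rho_m$ transitively, so all message tuples have the same error probability.

\textbf{Error analysis:} The following bound is the core of the paper.

\begin{theorem}\label{thm:oneshot}
The position-based code with decoder \eqref{eq:decoder} satisfies
\begin{equation}
p_e\le\sum_{J\ne\emptyset}(2^{|J|}+1)\sqrt{e_J}.
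\end{equation}
\end{theorem}

\begin{proof}
Let $W$ be the block row with entries $\sqrt{\rho_m}$. The Gram matrix $G\equiv W^\dagger W$ has blocks $\sqrt{\rho_m}\sqrt{\rho_{m'}}$, and its diagonal $D\equiv G_\emptyset$ has blocks $\rho_m$. Since $WW^\dagger=\Omega$, squaring shows that $\sqrt G=W^\dagger\Omega^{-1/2}W$. The $(m,m')$ block of $\sqrt G$ therefore has squared Hilbert--Schmidt norm $\Tr\{\Lambda_m\rho_{m'}\}$. Summing over $m\ne m'$ and applying Lemma~\ref{lem:ps}, we get
\begin{equation}\label{eq:gram}
Np_e\le\|\sqrt G-\sqrt D\|_2^2\le\|G-D\|_1\le\sum_{J\ne\emptyset}\|G_J\|_1.
\end{equation}

Fix $J\neq\emptyset$, and let $X$ attain the minimum that defines $e_J$. Inserting $I=(I-X_m)+X_m$ between the two factors of $\sqrt{\rho_m}\sqrt{\rho_{m'}}$ gives
\begin{equation}\label{eq:split}
G_J=(UW)_J+\sqrt D\,Z.
\end{equation}
Here $U$ is the block column with entries $\sqrt{\rho_m}(I-X_m)$, while $Z_{mm'}$ equals $X_m\sqrt{\rho_{m'}}$ if $d(m,m')=J$ and is zero otherwise. By \eqref{eq:marginal},
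\begin{equation}\label{eq:norms}
\|U\|_2^2+\|Z\|_2^2=N\|\sqrt\omega\,(I-X)\|_2^2+NN_J\|X\sqrt{\sigma^J}\|_2^2=Ne_J.
\end{equation}
Also $\|W\|_2^2=\|\sqrt D\|_2^2=N$. Lemma~\ref{lem:pattern} and Cauchy--Schwarz now give
\[
\|G_J\|_1\le2^{|J|}\|U\|_2\|W\|_2+\|\sqrt D\|_2\|Z\|_2\le(2^{|J|}+1)N\sqrt{e_J}.\qedhere
\]
\end{proof}

\subsection{Unassisted communication with classical inputs}\label{sec:unassisted}

Suppose that the channel is $(x_1,\ldots,x_K)\mapsto\tau_{x_1,\ldots,x_K}$. Given input distributions $p_k$, take $\theta_{S_kA_k}=\sum_xp_k(x)|x\rangle\langle x|\otimes|x\rangle\langle x|$. The receiver's copies of the systems $S_k$ then record a tuple $c$ of independent random codebooks, and
\begin{equation}
\rho_m=\sum_cp(c)\,|c\rangle\langle c|\otimes\tau_{c(m)},
\end{equation}
where $c(m)$ lists the codewords for $m$. The decoder \eqref{eq:decoder} is block diagonal in $c$. When $p(c)>0$, its block is the square-root measurement of the states $\{\tau_{c(m)}\}_m$. Thus $p_e$ is the expectation over $c$ of the average error probability of an unassisted code, and some fixed $c$ has average error at most $p_e$. Every upper bound on $p_e$ in this paper therefore holds for unassisted communication over such a channel.

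\subsection{Achievable rate regions in the i.i.d.~case}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\mathcal N$ be a finite-dimensional $K$-sender channel, with $\omega$ as above. Nonnegative rates are achievable with entanglement assistance and the simultaneous decoder \eqref{eq:decoder} if
\begin{equation}\label{eq:region}
\sum_{k\in J}R_k\le I(S(J);S(J^c)C)_\omega\qquad\text{for all nonempty }J\subseteq[K].
\end{equation}
In particular, they are achievable if they satisfy either of the following families of constraints:
\begin{align}
\sum_{k\in J}R_k&\le H_2(S(J^c)C)_\omega-H(S(J^c)C|S(J))_\omega&&\text{for all nonempty }J,\label{eq:renyi}\\
\sum_{k\in J}R_k&\le H_2(C|S(J^c))_\omega-H(C|S_1\cdots S_K)_\omega&&\text{for all nonempty }J.\label{eq:collision}
\end{align}
For a channel with classical inputs and the states $\theta_{S_kA_k}$ of Section~\ref{sec:unassisted}, no assistance is needed.
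\end{theorem}

Region \eqref{eq:renyi} is that of \cite[Theorems~12--14]{QWW18}, and region \eqref{eq:collision} is that of \cite[Theorems~15 and~16]{QWW18}.\footnote{The system labels in the statement of \cite[Theorem~12]{QWW18} are permuted. We read it, in agreement with the estimates in its proof, as the case $K=2$ of Theorem~13 there.}

\begin{proof}
Apply Theorem~\ref{thm:oneshot} to $\mathcal N^{\otimes n}$ and the states $\theta_{S_kA_k}^{\otimes n}$, with $M_k=\lceil2^{n(R_k-\delta)}\rceil$. Fix $J\ne\emptyset$, and write $I$ and $I_s$ for the mutual informations of $\omega$ between $S(J)$ and $S(J^c)C$. By \eqref{eq:region}, $N_J\le2^{n(I-\delta)}$. Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:iid}
e_J\le N_J^{1-s}\left(\Tr\{\omega^s(\sigma^J)^{1-s}\}\right)^n\le2^{-n(1-s)(I_s-I+\delta)}.
\end{equation}
For a fixed $s<1$ close enough to one, this tends to zero. Hence $p_e\to0$. The unassisted statement follows from Section~\ref{sec:unassisted}.

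It remains to compare the regions. Since $\omega_{S_1\cdots S_K}$ is a product state, replacing $H_2$ by $H$ turns both \eqref{eq:renyi} and \eqref{eq:collision} into \eqref{eq:region}. So we only need the standard inequality $H_2(A|B)_\rho\le H(A|B)_\rho$, whose proof we include. With $\rho=\rho_{AB}$ and $\tau=I_A\otimes\rho_B$,
\[
2^{-H_2(A|B)/2}=\|\rho^{1/2}\tau^{-1/2}\rho^{1/2}\|_2\ge\Tr\{\rho^{3/2}\tau^{-1/2}\}\ge2^{-H(A|B)/2}.
\]
The first inequality is Cauchy--Schwarz against $\rho^{1/2}$. For the second, take spectral decompositions $\rho=\sum_aaP_a$ and $\tau=\sum_bbQ_b$. Under the probability weights $a\Tr\{P_aQ_b\}$, the trace is the mean of $\sqrt{a/b}$ and $-H(A|B)$ is the mean of $\log(a/b)$, so Jensen's inequality applies.
\end{proof}

\section{Lower bounds on one-shot capacity and error exponents}\label{sec:further}

The same code and decoder give the other achievability theorems of \cite{QWW18}. We keep the notation of Section~\ref{sec:oneshot}, and write $S=S_1$ when $K=1$.

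\subsection{One-shot entanglement-assisted capacity}

The following bound is due to Cheng \cite{Che23}; see also \cite{BG14}. We prove it by expanding a single square. The argument is a form of the variational bound for the collision divergence \cite{BFT17}, and it shortens the Cauchy--Schwarz proof in \cite[Lemma~2.1]{Wil26}.

\begin{proposition}\label{prop:test}
For every operator $0\le T\le I$ on $S_1\cdots S_KC$, the position-based code with decoder \eqref{eq:decoder} satisfies
\begin{equation}
p_e\le\Tr\{(I-T)\omega\}+\sum_{J\ne\emptyset}N_J\Tr\{T\sigma^J\}.
\end{equation}
\end{proposition}

\begin{proof}
Cauchy--Schwarz gives $\Tr\{(T_m\Omega^{1/2})^2\}\le\Tr\{T_m^2\Omega\}$. Therefore
\[
0\le\|\Omega^{-1/4}\rho_m\Omega^{-1/4}-\Omega^{1/4}T_m\Omega^{1/4}\|_2^2
\le\Tr\{\Lambda_m\rho_m\}-2\Tr\{T_m\rho_m\}+\Tr\{T_m^2\Omega\}.
\]
Rearranging, we obtain
\[
1-\Tr\{\Lambda_m\rho_m\}\le\Tr\{(I-T_m)^2\rho_m\}+\sum_{m'\ne m}\Tr\{T_m^2\rho_{m'}\}.
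\]
Now use $T^2\le T$, $(I-T)^2\le I-T$, and \eqref{eq:marginal}.
\end{proof}

Together with Section~\ref{sec:unassisted}, this proves \cite[Theorem~11]{QWW18}, with both of its Hayashi--Nagaoka coefficients reduced to one.

For a single sender, let $M^*(\mathcal N,\varepsilon)$ be the largest size of an entanglement-assisted code with error at most $\varepsilon$. Let $I_H^\varepsilon(S;C)_\omega\equiv-\log\min\Tr\{T(\omega_S\otimes\omega_C)\}$, with the minimum over $0\le T\le I$ such that $\Tr\{T\omega\}\ge1-\varepsilon$.

\begin{corollary}
For $K=1$, every input state, and $0<\eta<\varepsilon<1$,
\begin{equation}
\log M^*(\mathcal N,\varepsilon)\ge I_H^{\varepsilon-\eta}(S;C)_\omega-\log(1/\eta).
\end{equation}
\end{corollary}

\begin{proof}
Let $T$ attain the minimum $\beta=2^{-I_H^{\varepsilon-\eta}(S;C)_\omega}$, and take $\lfloor\eta/\beta\rfloor+1$ messages. Proposition~\ref{prop:test} gives $p_e\le(\varepsilon-\eta)+\eta$.
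\end{proof}

Since $1/\eta\le4\varepsilon/\eta^2$, this implies \cite[Theorem~8]{QWW18}.

\subsection{Error exponents}

The square roots in Theorem~\ref{thm:oneshot} do not affect the rate region, but they halve the error exponent. We remove them by replacing Lemma~\ref{lem:ps} with an identity. This step plays the role of the comparison between Hellinger distance and Bures $\chi^2$-divergence in \cite{LL26}.

\begin{theorem}\label{thm:linear}
The position-based code with decoder \eqref{eq:decoder} satisfies
\begin{equation}
p_e\le c_K\sum_{J\ne\emptyset}e_J,\qquad\text{where $c_1=3$ and $c_K=3\cdot5^K$ for $K\ge2$.}
\end{equation}
\end{theorem}

\begin{proof}
Put $\Delta=\sqrt G-\sqrt D$, $\Gamma=\sqrt G+\sqrt D$, and $h=\|\Delta\|_2$. Then $Np_e\le h^2$ by \eqref{eq:gram}, and \eqref{eq:ps} holds with $A=G$ and $B=D$. In particular, $\Delta$ is supported on the support of $\Gamma$. Solving entrywise in an eigenbasis of $\Gamma$ gives a Hermitian $Y$, supported there too, with
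\[
Y\Gamma+\Gamma Y=2\Delta.
\]
If $Yv=yv$, then $y\langle v|\Gamma|v\rangle=\langle v|\Delta|v\rangle$, so $\|Y\|_\infty\le1$. Moreover,
\[
4h^2=2\|\Gamma Y\|_2^2+2\|\Gamma^{1/2}Y\Gamma^{1/2}\|_2^2\ge2\|\Gamma Y\|_2^2.
\]
Set $a_J=\|\sqrt D\,Y_J\|_2$ and $b_J=\|\sqrt G\,Y_J\|_2=\|WY_J\|_2$. Because $D$ is block diagonal, $\sum_Ja_J^2=\|\sqrt D\,Y\|_2^2$. The parallelogram law then gives
\begin{equation}\label{eq:budget}
\|\sqrt G\,Y\|_2^2+\sum_{J\subseteq[K]}a_J^2=\tfrac12\left(\|\Gamma Y\|_2^2+\|\Delta Y\|_2^2\right)\le\tfrac32h^2.
\end{equation}

By \eqref{eq:ps}, $h^2=\Tr\{Y(G-D)\}=\sum_{J\ne\emptyset}\Tr\{YG_J\}$. Write $U^J$ and $Z^J$ for the matrices in \eqref{eq:split}. Each $Y_J$ is Hermitian, so
\[
|\Tr\{YG_J\}|=|\Tr\{WY_JU^J\}+\Tr\{Y_J\sqrt D\,Z^J\}|\le b_J\|U^J\|_2+a_J\|Z^J\|_2.
\]
Summing over $J$ and using Cauchy--Schwarz and \eqref{eq:norms}, we find
\begin{equation}
h^4\le\kappa N\sum_{J\ne\emptyset}e_J,\qquad\kappa\equiv\sum_{J\ne\emptyset}(a_J^2+b_J^2).
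\end{equation}
It suffices to show that $\kappa\le c_Kh^2$. Since $\sqrt G=\sqrt D+\Delta$, Lemma~\ref{lem:pattern} gives $b_J\le a_J+2^{|J|}h$. With \eqref{eq:budget}, this yields
\[
\kappa\le\sum_{J\ne\emptyset}\left(3a_J^2+2\cdot4^{|J|}h^2\right)\le\left(\tfrac92+2(5^K-1)\right)h^2\le3\cdot5^Kh^2.
\]
For $K=1$, use instead $Y_{\{1\}}=Y-Y_\emptyset$ and $\Tr\{GY_\emptyset^2\}=\Tr\{DY_\emptyset^2\}$. These give $b_{\{1\}}\le\|\sqrt G\,Y\|_2+a_\emptyset$, and so $\kappa\le2\|\sqrt G\,Y\|_2^2+2a_\emptyset^2+a_{\{1\}}^2\le3h^2$ by \eqref{eq:budget}.
\end{proof}

\begin{corollary}
For one sender, $M$ messages, and every input state, the entanglement-assisted code above satisfies
\begin{equation}\label{eq:p2p}
-\log p_e\ge\sup_{s\in[0,1]}(1-s)\left[I_s(S;C)_\omega-\log M\right]-\log3.
\end{equation}
For $K$ senders, $n$ channel uses with states $\theta_{S_kA_k}^{\otimes n}$, and $M_k=\lceil2^{nR_k}\rceil$, it satisfies $p_e\le3\cdot10^K\,2^{-nE}$, where
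\begin{equation}\label{eq:exponent}
E\equiv\min_{J\ne\emptyset}\ \sup_{s\in[0,1]}(1-s)\Big[I_s(S(J);S(J^c)C)_\omega-\sum_{k\in J}R_k\Big].
\end{equation}
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:split} to each of the $2^K-1$ terms in Theorem~\ref{thm:linear}, choosing $s$ separately for each $J$. Use $N_{\{1\}}\le M$ for the first claim and $N_J\le\prod_{k\in J}2^{nR_k}$ for the second.
\end{proof}

Optimizing \eqref{eq:p2p} over the input state gives \cite[Theorem~6]{QWW18}, with $\log3$ in place of $2$. For one sender, \cite{Che23} obtains a still smaller constant by using the quantum Chernoff bound. The case $K=1$ of \eqref{eq:exponent} gives \cite[Proposition~7]{QWW18}. For two senders, \eqref{eq:exponent} is the exponent derived in \cite[Section~5.1]{QWW18} under Conjecture~18 of that paper. We are not aware of an earlier unconditional proof of this exponent.

\section{Conclusion}\label{sec:conclusion}

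For finite-dimensional multiple-access channels, the square-root measurement of a position-based code is a simultaneous decoder for the whole region \eqref{eq:region}, and hence for both R\'enyi-2 regions of \cite{QWW18}. Noncommutativity of the tests causes no difficulty, because different tests enter different terms of the sum in \eqref{eq:gram}. The argument depends on the product structure of the message set through Lemma~\ref{lem:pattern}. It therefore does not decide the general hypothesis-testing problems posed as Conjecture~18 and Question~19 in \cite{QWW18}, although it proves the coding statements that were deduced from them there. It would be interesting to know how the best constant in Theorem~\ref{thm:linear} grows with the number of senders.

\end{document}
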